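\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mtry}{\textit{mtry}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Consistency and Optimal Robustness of Wilcoxon Random Forests under Adversarial Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wilcoxon random forest (WRF) of Shi, Shepherd and Li estimates conditional distributions with trees grown on outcome ranks. Its consistency theorem assumes that the fitted weights localize, gives no rate, and requires uncontaminated data. We derive consistency from the splitting criterion itself, while allowing an adversary to replace a fraction $\eps$ of the sample. For continuous models, the WRF is consistent in integrated Kolmogorov distance for every \mtry\ and every $\eps\to0$, provided that no box on which the conditional distribution varies is invisible to the Wilcoxon statistic. We also prove a converse. Under a quantitative form of this condition we give finite-sample risk bounds that are linear in $\eps$. For monotone Lipschitz cumulative probability models with $s$ relevant variables among $p$ independent covariates, the WRF with $\mtry=p$ has risk $O\{(p\log n/n)^{1/(s+2)}+\eps\}$. For fixed $p$, the first term is minimax up to the logarithm and the second is minimax up to a constant. With squared-error splitting, the same forest is inconsistent at a contamination level that leaves this rate unchanged. The results need no honesty, forced splits or balance constraint.
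\end{abstract}

\section{Introduction}

Random forests \citep{breiman} can estimate a conditional distribution by averaging empirical cumulative distribution functions (ECDFs) over the leaves of many trees \citep{meinshausen}. The trees are usually grown by squared errors, so a few extreme outcomes can decide the splits. To obtain a robust alternative, \citet{shi} introduced the Wilcoxon random forest (WRF), whose splits maximize a standardized rank-sum statistic.

Their main theorem states that $\sup_y|\hat F(y\mid x)-F(y\mid x)|\to0$ in probability at a fixed $x$. Besides conditions on leaf size and continuity, it assumes that the forest weights concentrate near $x$. This localization is a property of the fitted forest, and the authors point out that they do not derive it from the criterion. Their proof therefore applies equally to any splitting rule. It leaves open for which distributions the WRF is consistent, how fast it converges, and what protection the ranks provide.

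Other results on distributional forests obtain localization by forcing balanced splits in all coordinates \citep{meinshausen,cevid}. For greedy squared-error splitting, consistency is known for additive models \citep{scornet}, with logarithmic rates \citep{klusowski}. \citet{elie} treat conditional CDFs in location models whose mean has a nonconstant marginal on every box where it varies. Polynomial rates hold under the sufficient impurity decrease (SID) condition, with exponents depending on the SID constant \citep{chi,mazumder}. \citet{xu} obtain nearly minimax pointwise rates under SID and further structural conditions. None of these results allows corrupted data.

Minimax theory for contaminated nonparametric regression concerns the mean and uses estimators built for that purpose \citep{du,zhao,li}. The closest result for greedy trees is that of \citet{blanc22}, who prove an error bound linear in the adversarial noise rate for binary classification. Their weak learning condition forces the Bayes error to be zero, and their bound on the tree size is exponential in the inverse squared accuracy.

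In this paper we analyze the WRF as it is grown, on data of which a fraction $\eps$ may have been replaced. We replace localization by a condition on the data distribution, and show in what sense that condition is necessary. We then prove risk bounds whose dependence on $\eps$ is optimal and, for $\mtry=p$, whose exponent of $n$ is optimal over a monotone Lipschitz class. To our knowledge, such a guarantee has not been available for any greedy tree or forest. The main difficulty is that an adversary can cheaply force splits very near the edge of a node, and can reuse the same corrupted points many times. We show that the total damage from all these splits is $O(\eps)$.

Section~2 reviews the WRF and defines the contamination model. Section~3 states the main results, Section~4 verifies their conditions in models for ordered outcomes, and Section~5 discusses limitations. All proofs are in the Supplementary Materials.

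\section{Wilcoxon Random Forest with Contaminated Data}

\subsection{Review of the Wilcoxon Splitting Criterion}

Let $(X,Y)\in[0,1]^p\times\mathbb R$ have law $P$, let $\mu$ be the law of $X$, and write $F_x=F(\cdot\mid x)$. The outcome may be continuous, discrete or mixed. A \emph{box} is a product of intervals, $w_j(A)$ is the $j$th side length of a box $A$, and $F_A$ is the CDF of $Y$ given $X\in A$. We write $\|\cdot\|$ for the supremum norm and $F^{\rm mid}(y)=\{F(y)+F(y^-)\}/2$. The centered Mann--Whitney functional is
\[
D(F,G)=\frac12\iint\operatorname{sign}(y-y')\,dF(y)\,dG(y')=\frac12-\int F^{\rm mid}\,dG .
\]
It is antisymmetric and affine in each argument, and
\begin{equation}\label{eq:D}
|D(F,G)|\le\tfrac12,\qquad |D(F,G)-D(F',G')|\le\|F-F'\|+\|G-G'\|.
\end{equation}

A split $(j,t)$ divides $A$ into $L=\{x\in A:x_j\le t\}$ and $R=A\setminus L$. With $\theta=\mu(L)/\mu(A)$, its \emph{Wilcoxon signal} is
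\[
g(A;j,t)=\theta(1-\theta)\,|D(F_L,F_R)|,
\]
taken to be zero if a child has mass zero. Hats denote the same quantities computed from the data used to grow the tree. By Proposition~1 of \citet{shi}, their rank-based impurity reduction equals $n_An_Ln_RD(\hat F_L,\hat F_R)^2$, where $n_A,n_L,n_R$ are the node sizes. A Wilcoxon tree therefore maximizes
\[
\Gamma(A;j,t)=\{\hat\theta(1-\hat\theta)\}^{1/2}\,|D(\hat F_L,\hat F_R)|.
\]

\subsection{Algorithm and Contamination Model}

Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ from $P$. An \emph{$\eps$-contaminated sample} $(\tilde X_i,\tilde Y_i)\in[0,1]^p\times\mathbb R$ agrees with this clean sample outside a set $O$ of at most $\eps n$ indices. The adversary may choose $O$ and the replacements with knowledge of $P$, the clean sample and the subsamples used below.

Fix integers $k\ge1$ and $m$ with $2k\le m\le n/2$. Each of $B$ trees is grown on the contaminated sample as follows.
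\begin{enumerate}
\item Select at least $n/2$ distinct indices, independently of the clean sample. This includes the subsampling fraction $0.632$ of \citet{shi}.
\item At each node draw \mtry\ coordinates uniformly at random. These draws are independent of each other, of the subsamples and of both samples.
\item Call a split \emph{admissible} if each child has at least $k$ subsample points. Choose an admissible split along a drawn coordinate that maximizes $\Gamma$. Thresholds are midpoints between consecutive distinct values, and ties are broken by a fixed rule.
\item Split every node with at least $m$ subsample points for which such a split exists. Smaller nodes may be stopped by any rule.
\end{enumerate}
The choice $m=2k$ is the usual minimum node size rule. The estimator $\hat F_x$ averages, over the trees, the ECDF of all observed outcomes in the leaf containing $x$. For $q\ge1$ its risk is
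\[
\risk_q=E\int\|\hat F_x-F_x\|^q\,d\mu(x).
\]
The number of trees is arbitrary throughout and may depend on $n$.

\section{Consistency and Convergence Rates}

\subsection{Consistency from the Splitting Criterion}

In this subsection $P$ and $p$ are fixed.

\begin{assumption}[Node sizes]\label{a:size}
$k/\log n\to\infty$ and $m/n\to0$.
\end{assumption}

\begin{assumption}[Continuity]\label{a:cont}
$\mu$ has a continuous positive density $f$ on $[0,1]^p$, and $x\mapsto F_x$ is continuous in $\|\cdot\|$.
\end{assumption}

Let $A=\prod_j[a_j,b_j]$ be a closed box, where $a_j=b_j$ is allowed, and put $\phi_A(z)=(a_j+(b_j-a_j)z_j)_{j\le p}$. Let $P^A$ be the law on $[0,1]^p\times\mathbb R$ with covariate density proportional to $f\circ\phi_A$ and conditional CDF $F_{\phi_A(z)}$. It is the rescaled conditional law given $X\in A$. We call $A$ \emph{blind} if, under $P^A$, every split of $[0,1]^p$ has zero Wilcoxon signal.

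\begin{assumption}[Wilcoxon visibility]\label{a:vis}
The map $x\mapsto F_x$ is constant on every blind box.
\end{assumption}

This is a rank version of the condition on the mean used by \citet{elie}. It concerns $P$ alone.

\begin{theorem}[Consistency without localization]\label{t:cons}
Suppose Assumptions~\ref{a:size}--\ref{a:vis} hold and the sample is $\eps_n$-contaminated, with $\eps_n\to0$.
\begin{enumerate}
\item[(a)] For every \mtry, $\risk_1\to0$.
\item[(b)] Let $\mtry=p$. Suppose either that $\eps_nn/k\to0$, or that only outcomes are changed and $O$ is independent of the clean sample. Then
\[
E\sup_{x\in[0,1]^p}\ \sup_{y\in\mathbb R}|\hat F(y\mid x)-F(y\mid x)|\to0.
\]
\end{enumerate}
\end{theorem}

With $\eps_n=0$, part (b) gives the conclusion of \citet{shi} uniformly in $x$. For the converse, let $P^A_+$ be $P^A$ with one additional independent uniform covariate.

\begin{theorem}[Necessity of visibility]\label{t:nec}
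Suppose Assumptions~\ref{a:size} and \ref{a:cont} hold. Then Assumption~\ref{a:vis} holds if and only if, for every closed box $A$, the WRF with $\mtry=p+1$ satisfies $\risk_1\to0$ under $P^A_+$ for all contaminations with $\eps_n\to0$.
\end{theorem}

Thus visibility is exactly the condition under which robust consistency survives restriction to a box and the addition of a noise covariate.

\subsection{Finite-Sample Rates and Their Optimality}

\begin{assumption}[Smoothness and signal strength]\label{a:rate}
There are a set $S$ of $s\ge1$ coordinates and constants $\beta\in(0,1]$ and $\Lambda,K,q\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] $X_{S^c}$ has a positive density and is independent of $(X_S,Y)$. The density $f_S$ of $X_S$ takes values in $[1/\Lambda,\Lambda]$. Both $|f_S(x_S)-f_S(x'_S)|$ and $\|F_x-F_{x'}\|$ are at most $\Lambda\sum_{j\in S}|x_j-x_j'|^\beta$.
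\item[(ii)] Every box $A$ with $\mu(A)>0$ has a split $(j,t)$ such that
\[
E\big[\|F_X-F_A\|^q\mid X\in A\big]\le K\,g(A;j,t).
\]
\end{enumerate}
\end{assumption}

We call the model \emph{balanced} if the split in (ii) can always be chosen with $a\le\theta\le1-a$, for a constant $a>0$. This is a property of $P$ and does not restrict the algorithm. The coordinates in $S$ may be dependent, and $S$ may contain all of them. Condition (ii) is in the tradition of weak learning conditions \citep{kearns,blanc22} and of SID.

\begin{theorem}[Risk bounds under contamination]\label{t:rate}
Under Assumption~\ref{a:rate}, for every $\eps$-contaminated sample,
\[
\risk_q\le C\Big\{\eps+\sqrt{\frac{p\log n}{k}}+b_n\Big\},
\]
where one may take
\[
b_n=\begin{cases}
(m/n)^{\beta/s}&\text{if $\mtry=p$ and the model is balanced},\\[2pt]
(m/n)^{\beta/(s+\beta)}&\text{if $\mtry=p$},\\[2pt]
\big[p/\{\mtry\,\log(n/m)\}\big]^{\beta/(1+2\beta)}&\text{for every \mtry}.
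\end{cases}
\]
The constant $C$ depends only on $s,\beta,\Lambda,K,q$ and, in the first case, $a$.
\end{theorem}

In the first case, with $q=1$ and $m=2k\asymp n^{2\beta/(2\beta+s)}(p\log n)^{s/(2\beta+s)}$, we obtain
\begin{equation}\label{eq:opt}
\risk_1\le C\Big\{\Big(\frac{p\log n}{n}\Big)^{\beta/(2\beta+s)}+\eps\Big\}.
\end{equation}
The tuning uses neither $\eps$ nor the identity of $S$, and the exponent does not depend on $K$.

Let $\mathcal P_s$ be the class of laws with $X$ uniform and $Y\mid X\sim N(\eta(X),1)$, where $\eta$ depends only on $x_1,\dots,x_s$, is nondecreasing and $2$-Lipschitz in each of them, and satisfies $|\eta|\le s+1$. By Proposition~\ref{p:models}(e) below, \eqref{eq:opt} holds with $\beta=1$ uniformly over $\mathcal P_s$.

\begin{proposition}[Minimax lower bound]\label{p:lower}
For $0\le\eps\le1$ and any estimator, the supremum of $\risk_1$ over $\mathcal P_s$ and all $\eps$-contaminations is at least $c\{n^{-1/(s+2)}+\eps\}$, where $c>0$ depends only on $s$.
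\end{proposition}

For $s\ge2$, the class $\mathcal P_s$ has no uniform SID constant. Indeed, as $t\to0$, the function $(x_1+x_2-2+t)_+$ has variance of order $t^4$, while its one-dimensional marginals have variance $O(t^5)$. So even for clean data, bounds based on SID give no rate uniformly over this class.

\subsection{Comparisons with Squared-Error Splitting and Localization}

The first result below shows that Theorems~\ref{t:cons} and \ref{t:rate} fail for the squared-error splits of quantile regression forests. The second shows that localization can fail on clean data. In both, $p=\mtry=2$, $X$ is uniform, $Z\sim N(0,1)$ is independent of $X$, and Assumption~\ref{a:size} holds.

\begin{proposition}[Breakdown of squared-error splitting]\label{p:sse}
Let $Y=X_1+Z$, and replace $\Gamma$ by the reduction in the sum of squared errors. There is a contamination of the outcomes with $\eps_n=O(\sqrt{\log n/k})$ for which $\liminf\risk_1>0$.
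\end{proposition}

At this level of contamination, the bound in Theorem~\ref{t:rate} has the same order as for clean data.

\begin{proposition}[Failure of localization]\label{p:loc}
Let $Y=X_1+\sigma(X_2)Z$ with $\sigma:[0,1]\to[1,2]$ continuous. Suppose that $\eps=0$ and $k^3/(n^2\log n)\to\infty$. Then, with probability tending to one, a Wilcoxon tree never splits on $X_2$, and the forest weights localize at no point. The WRF satisfies $\risk_1\to0$ if and only if $\sigma$ is constant.
\end{proposition}

Hence the localization assumption of \citet{shi} cannot simply be deleted. It is also false in a Gaussian linear model that Theorem~\ref{t:cons} covers. The analogous blindness of squared-error splits to scale was illustrated by \citet{athey}.

\section{Application to Models for Ordered Outcomes}

By a cumulative probability model (CPM) we mean
\[
F(y\mid x)=\Psi\{\alpha(y)-\eta(x)\}.
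\]
Here $\eta$ is continuous, and $\Psi$ is a CDF with a bounded, continuous, positive density. The function $\alpha:\mathbb R\to[-\infty,\infty]$ is nondecreasing and right-continuous, tends to $\pm\infty$ at $\pm\infty$, and is finite at some $y_0$. This covers transformation models, proportional odds models and outcomes with detection limits. The forest does not know $\Psi$, $\alpha$ or $\eta$.

\begin{proposition}[Sufficient conditions]\label{p:models}
Under Assumption~\ref{a:cont}, Assumption~\ref{a:vis} holds in the following cases.
\begin{enumerate}
\item[(a)] The covariates are independent. For all $j,t,t'$, the conditional laws at $x_j=t$ and $x_j=t'$, with the other coordinates fixed, are stochastically ordered in a direction that does not depend on those coordinates.
\item[(b)] The covariates may be dependent, and $\eta(x)=\sum_j\eta_j(x_j)$ is continuous. Either $P$ is a CPM, or $Y=\eta(X)+\sigma(X)Z$, where $\sigma>0$, $Z$ is independent of $X$ with a positive symmetric density, and no $\eta_j$ is constant on an interval.
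\end{enumerate}
Under Assumption~\ref{a:rate}(i), Assumption~\ref{a:rate}(ii) holds in the following cases.
\begin{enumerate}
\item[(c)] With $q=2$ and balance, if the covariates are independent and $F_x$ is stochastically increasing or stochastically decreasing in each coordinate.
\item[(d)] With $q=2$, for a CPM with additive Lipschitz $\eta$.
\item[(e)] With $q=1$ and balance, for a CPM in which either $\eta$ is linear, or the covariates are independent and $\eta$ is nondecreasing or nonincreasing in each coordinate. Here $K$ and $a$ depend only on $s,\Lambda,\Psi,\alpha(y_0)$ and a bound on $|\eta|$.
\end{enumerate}
\end{proposition}

\section{Discussion}

The Wilcoxon criterion yields consistency under an explicit condition on the data distribution. In monotone CPMs it also attains the optimal dependence on contamination, with no change to the algorithm.

Our hypotheses are not formally weaker than those of \citet{shi}. We exchange their assumption on the fitted forest for assumptions on $P$, including a positive covariate density, and Theorem~\ref{t:nec} and Proposition~\ref{p:loc} show that some condition on $P$ is needed. For $\mtry<p$ we control only the integrated error. That bound is still linear in $\eps$, but it is only logarithmic in $n/m$. We prove optimality for $q=\beta=1$ and do not claim it in the other cases. Polynomial rates for $\mtry<p$ under contamination, and a robust data-driven choice of $k$, are left open.

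\clearpage
\begin{center}\textbf{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical Details and Proofs}

The losses are convex in $\hat F_x$, so it suffices to prove the upper bounds for one tree. Because thresholds are midpoints, every node has positive side lengths. An admissible split at any real threshold divides the subsample in the same way as some midpoint split. We may therefore compare the chosen split with splits at arbitrary thresholds. We write $\Gamma^*$ for the value of $\Gamma$ at the chosen split. From $\hat\theta(1-\hat\theta)\le1/4$ and $|D|\le1/2$,
\begin{equation}\label{eq:gG}
\Gamma\ge2\hat g,\qquad \hat g\ge2\Gamma^2,\qquad \min(\theta,1-\theta)\ge2g .
\end{equation}

\subsection{Adaptive Concentration under Contamination}

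As in \citet{wager} and \citet{shi}, we control all boxes at once. We use the Vapnik--Chervonenkis relative deviation inequalities \citep[Theorem~5.1]{bbl}. Let $P_N$ be the empirical measure of $N$ i.i.d.\ points, and consider a class of sets with shatter coefficient $\mathbb S$. The probability that some set in the class has $P-P_N>t\sqrt P$ is at most $4\mathbb S(2N)e^{-Nt^2/4}$. The same bound holds for the event $P_N-P>t\sqrt{P_N}$. Outside these two events, $|P_N-P|\le t\sqrt P+t^2$ throughout the class.

The sets $U=A\times(-\infty,y]$, with $A$ a box and $y\le\infty$, have $\mathbb S(2N)\le(2N+1)^{2p+1}$. Put $\lambda=c_0\,p\log n$ for a large universal constant $c_0$. For any index set $J$ independent of the clean sample, with probability at least $1-1/(2n)$,
\begin{equation}\label{eq:vc}
\big|\#\{i\in J:(X_i,Y_i)\in U\}-|J|P(U)\big|\le\sqrt{\lambda|J|P(U)}+\lambda\quad\text{for all such }U.
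\end{equation}
Let $\Omega$ be the event that this holds for the subsample and for the full sample. It has probability at least $1-1/n$. Define
\[
\zeta=\sqrt{\frac{2\lambda}k},\quad
\xi=\frac2n\sum_{i\in O}(\delta_{X_i}+\delta_{\tilde X_i}),\quad
\kappa(A)=\frac{\xi(A)}{\mu(A)},\quad
e(A)=3\{\zeta+\kappa(A)\}.
\]
The measure $\xi$ has total mass at most $4\eps$. So the local contamination $\kappa$ averages to at most $4\eps$ over any partition, a device also used by \citet{blanc22}. We assume $\zeta\le1/3$. This holds eventually under Assumption~\ref{a:size}, and Theorem~\ref{t:rate} is trivial without it.

Let $Q$ be the empirical measure of the contaminated subsample, and write $Q(A)=Q(A\times\mathbb R)$. Call a box $A$ with $\mu(A)>0$ \emph{large} if it contains at least $k$ subsample points or $\mu(A)\ge k/n$.

\begin{lemma}[Concentration on large boxes]\label{l:conc}
On $\Omega$, every large box $A$ satisfies
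\begin{equation}\label{eq:mass}
k/n\le2\{\mu(A)+\xi(A)\},
\end{equation}
and the following bounds hold.
\begin{enumerate}
\item[(i)] $|Q(A')-\mu(A')|\le e(A)\mu(A)$ for every box $A'\subseteq A$.
\item[(ii)] $\|\hat F_A-F_A\|\le2e(A)$ if $Q(A)>0$.
\item[(iii)] $|\hat g(A;j,t)-g(A;j,t)|\le5e(A)$ for every split, if $e(A)\le1/2$.
\end{enumerate}
Parts (i) and (ii) also hold for the full contaminated sample.
\end{lemma}

\begin{proof}
Let $u=2\lambda/n=\zeta^2k/n$. For $U=A'\times(-\infty,y]$ with $A'\subseteq A$, \eqref{eq:vc} gives
\begin{equation}\label{eq:basic}
|Q(U)-P(U)|\le\sqrt{u\mu(A)}+u+\xi(A),
\end{equation}
and likewise for the full sample. If $A$ has at least $k$ subsample points, then $k/n\le Q(A)\le\frac32\mu(A)+\frac32u+\xi(A)$. Since $u\le k/(9n)$, \eqref{eq:mass} follows. It is immediate if $\mu(A)\ge k/n$.

By \eqref{eq:mass}, $u/\mu(A)\le2\zeta^2\{1+\kappa(A)\}$. The right side of \eqref{eq:basic}, divided by $\mu(A)$, is therefore at most $(\sqrt2+2/3)\zeta\{1+\kappa(A)\}+\kappa(A)\le e(A)$. This proves (i). For $U=A\times(-\infty,y]$,
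\[
\Big|\frac{Q(U)}{Q(A)}-\frac{P(U)}{\mu(A)}\Big|\le\frac{|Q(U)-P(U)|+|Q(A)-\mu(A)|}{\mu(A)}\le2e(A),
\]
which is (ii).

For (iii), extend $D$ to finite measures by its double integral. Let $Q_L=Q(L\times\cdot)$, and define $Q_R,P_L,P_R$ similarly. Then $\hat g=|D(Q_L,Q_R)|/Q(A)^2$ and $g=|D(P_L,P_R)|/\mu(A)^2$. For a finite measure $\nu$,
\[
\int\operatorname{sign}(y-y')\,d\nu(y')=\nu(-\infty,y)+\nu(-\infty,y]-\nu(\mathbb R).
\]
Changing one argument at a time gives
\[
|D(Q_L,Q_R)-D(P_L,P_R)|\le\tfrac32e(A)\mu(A)\{Q(L)+\mu(R)\}\le4e(A)\mu(A)^2 .
\]
Finally, $\hat g\le1/8$ and $|Q(A)^2/\mu(A)^2-1|\le\frac52e(A)$, so the change of denominator costs at most $e(A)$.
\end{proof}

Every leaf $\ell$ is large. Writing $\ell(x)$ for the leaf containing $x$, part (ii) gives, on $\Omega$,
\begin{equation}\label{eq:est}
\int\|\hat F_x-F_{\ell(x)}\|\,d\mu(x)\le2\sum_\ell\mu(\ell)e(\ell)\le6\zeta+24\eps .
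\end{equation}
It remains to compare $F_{\ell(x)}$ with $F_x$.

\subsection{Proof of Theorem~\ref{t:cons}}

\begin{proof}
Let $\osc(A)=\sup_{x,x'\in A}\|F_x-F_{x'}\|$, and let $\mu^A$ be the covariate law of $P^A$. The signal of a split $(j,t)$ of the unit cube under $P^A$ is
\[
\Big|\iint I(z_j\le t<z'_j)\,D(F_{\phi_A(z)},F_{\phi_A(z')})\,d\mu^A(z)\,d\mu^A(z')\Big|.
\]
This expression and $\osc(A)$ are continuous in $t$ and the endpoints of $A$, which range over a compact set. If $A$ has positive volume, the expression is the signal of the corresponding split of $A$. If $w_j(A)=0$, it vanishes by antisymmetry.

Fix $\delta>0$. Compactness and Assumption~\ref{a:vis} give $\gamma\in(0,1)$ such that every box of positive volume with $\osc(A)\ge\delta$ has a split with $g\ge\gamma$. Choose one and call it the \emph{witness}. Compactness also gives $w_0>0$ such that $g(A;j,t)\ge\gamma^2$ implies $w_j(A)\ge w_0$. By \eqref{eq:gG}, both children of a split with $g\ge\gamma^2$ have mass at least $\gamma^2\mu(A)$. Both therefore have $j$th side at least $r=w_0\gamma^2\min f/\max f$. Passing to either child reduces the sum of the side lengths by at least $r$, so a path contains at most $p/r$ such splits.

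Fix $v>0$, and call a node \emph{active} if $\osc(A)\ge\delta$ and $\mu(A)\ge v$. Work on $\Omega$ with $n$ large. Active nodes are large, and $e(A)\le3(\zeta+4\eps_n/v)\to0$ uniformly over them. By Lemma~\ref{l:conc}(i), the witness and the population median split in every coordinate leave at least $m$ points in each child. Thus an active node is always split. If the witness coordinate is drawn, Lemma~\ref{l:conc}(iii) and \eqref{eq:gG} give $\Gamma^*\ge2\{\gamma-5e(A)\}\ge\gamma$. The chosen split then has $g\ge2\gamma^2-5e(A)\ge\gamma^2$.

(a) Condition on the samples and the subsample. Given the draws at the ancestors of an active node, its witness coordinate is drawn with probability at least $1/p$. Hence $E\sum_{A\text{ active}}\mu(A)\le p^2/r$. Let $H$ be a positive integer. If $\osc\{\ell(x)\}\ge\delta$, then the path of $x$ either contains $H$ active nodes or meets a node of depth less than $H$ and mass less than $v$. Therefore
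\[
E\,\mu[x:\osc\{\ell(x)\}\ge\delta]\le\frac{p^2}{rH}+2^Hv.
\]
With \eqref{eq:est}, this gives $\limsup\risk_1\le\delta+p^2/(rH)+2^Hv$. Let $v\to0$, then $H\to\infty$, then $\delta\to0$.

(b) Take $H>p/r$ and $v=\gamma^{2H}$. The witness coordinate is now always drawn. By induction, a node of depth $i\le H$ with $\osc(A)\ge\delta$ has mass at least $\gamma^{2i}$, is active, and is split with $g\ge\gamma^2$. No such node can have depth $H$. Thus every leaf has oscillation less than $\delta$.

By Lemma~\ref{l:conc}(ii), it remains to show that $\max_\ell\kappa(\ell)\to0$. If $\eps_nn/k\to0$, this follows from \eqref{eq:mass} and $\xi(\ell)\le4\eps_n$. In the other case the covariates are unchanged, so \eqref{eq:mass} holds without $\xi$, and $\mu(\ell)\ge k/(2n)$. Apply \eqref{eq:vc} with $J=O$. With probability at least $1-1/(2n)$, all leaves satisfy $\xi(\ell)\le8\eps_n\mu(\ell)+8\lambda/n$. Hence $\kappa(\ell)\le8\eps_n+8\zeta^2\to0$.
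\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}

We work on $\Omega$; its complement contributes at most $1/n\le\zeta$ to the risk. Constants $C$ depend only on the parameters named in the theorem. Define
\[
h(A)=\inf_GE\big[\|F_X-G\|^q\mid X\in A\big]\le1,
\]
with the infimum over CDFs. The quantity $\mu(A)h(A)$ is superadditive: it is at least the sum of its values over any partition of $A$. Since $\|F_A-G\|\le E[\|F_X-G\|\mid X\in A]$, we also have $E[\|F_X-F_A\|^q\mid X\in A]\le2^qh(A)$. In view of \eqref{eq:est}, it suffices to bound the expectation of
\begin{equation}\label{eq:goal}
\sum_{A\in\Pi}\mu(A)h(A)
\end{equation}
for some partition $\Pi$ of the cube into nodes of the tree.

A \emph{slab} of $A$ along $j$ is a box obtained by shortening only the $j$th side of $A$.

\begin{lemma}[Slabs]\label{l:slab}
Let $j\in S$, and let $T,T'$ be slabs of $A$ along $j$ with positive volume.
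\begin{enumerate}
\item[(i)] $\mu(T)/\mu(T')\le\Lambda^2w_j(T)/w_j(T')$.
\item[(ii)] If $T\subseteq T'$, then $\|F_T-F_{T'}\|\le Cw_j(T')^\beta$.
\item[(iii)] If $w_j(T)\le\rho\le w_j(A)$, then $h(T)\le C\{h(A)w_j(A)/\rho+\rho^\beta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence we may ignore the coordinates outside $S$. Part (i) follows from the bounds on $f_S$. Given $X\in A$ and $X_j=t$, the other coordinates have density $f_S(t,\cdot)/\bar f(t)$ with respect to the uniform law on the cross-section, where $\bar f(t)$ is the cross-sectional average of $f_S(t,\cdot)$. This density is bounded and $\beta$-H\"older in $t$, with constants depending only on $\Lambda$. So the conditional CDF of $Y$ given $X\in A$ and $X_j=t$ is $\beta$-H\"older in $t$, which gives (ii).

For (iii), take a slab $T'\supseteq T$ of width $\rho$. For any $G$, moving $x_j$ within $T'$ changes $\|F_x-G\|^q$ by at most $q\Lambda\rho^\beta$. Uniform averages of nonnegative functions over a box are within a factor $\Lambda^2$ of their $\mu$-averages. Hence $h(T)\le\Lambda^4h(T')+C\rho^\beta$. Now use $h(T')\le h(A)\mu(A)/\mu(T')$ and (i).
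\end{proof}

Let $r\in(0,1]$ be a resolution, to be chosen below. Put $a_*=a$ in the first case of the theorem and $a_*=r^\beta$ in the other two. Let
\[
\delta=r^\beta+\zeta,\qquad v=\frac{4m}{a_*n},\qquad M=6\Lambda^2.
\]
In this proof a node is \emph{active} if
\[
\mu(A)\ge v\quad\text{and}\quad h(A)>C_1\{\delta+\kappa(A)\}.
\]
The constant $C_1\ge30K$ is fixed in Lemma~\ref{l:irr}, and the constants $C$ in that lemma do not depend on it. The \emph{witness} of a node is a split given by Assumption~\ref{a:rate}(ii), chosen balanced in the first case.

\begin{lemma}[Active nodes]\label{l:act}
Let $A$ be active. Every box $A'\subseteq A$ with $\mu(A')\ge\mu(A)/2$ has $Q(A')\ge\mu(A)/4$ and contains at least $k$ subsample points. The node $A$ is split whichever coordinates are drawn. If the witness coordinate is drawn, then $\Gamma^*\ge h(A)/K$.
\end{lemma}

\begin{proof}
The node is large and $e(A)\le h(A)/(10K)\le1/10$. By Lemma~\ref{l:conc}(i), $Q(A')\ge\mu(A)/4$, so $A'$ has at least $nv/8\ge m/2\ge k$ points. Applying this to population median splits shows that $A$ has at least $m$ points and an admissible split along every coordinate.

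The witness has $g\ge h(A)/K$. By \eqref{eq:gG}, $\min(\theta,1-\theta)\ge2h(A)/K\ge\max\{2e(A),r^\beta\}$, and in every case $\min(\theta,1-\theta)\ge a_*$. Each child thus has $Q$-mass at least $a_*v/2=2m/n$, so the witness is admissible. It has $\Gamma\ge2\hat g\ge2\{h(A)/K-5e(A)\}\ge h(A)/K$.
\end{proof}

Consider an active node $A$ whose witness coordinate is drawn, and let the chosen split be along $j$. We classify this split as follows.
\begin{itemize}
\item It is \emph{regular} if $j\in S$ and both children have $j$th side at least $r$.
\item It has \emph{type I} if it is not regular and either $j\notin S$ or $w_j(A)\le2\Lambda^2Mr$. Let $T$ be a child of smaller $\mu$-mass.
\item Otherwise it has \emph{type II}. Let $T$ be the unique child with $w_j(T)<r$, and let $W\supseteq T$ be the slab of width $Mr$ at the same face of $A$.
\end{itemize}
The next lemma charges all of the error in $T$ to nearby corrupted points. For clean data in one dimension, a lower bound on the width of children of nearly optimal splits is given by \citet{xu} under SID.

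\begin{lemma}[Cost of an irregular split]\label{l:irr}
If $C_1$ is large enough, then splits of both types satisfy $Q(T)\ge r^{2\beta}\mu(A)$, and
\begin{align}
\mu(T)\{h(T)+h(A)\}&\le C\xi(T)&&\text{for type I},\label{eq:I}\\
\mu(T)h(T)&\le C\Big\{\xi(T)+\frac{w_j(T)}r\,\xi(W)\Big\}&&\text{for type II}.\label{eq:II}
\end{align}
\end{lemma}

\begin{proof}
Since $D$ is affine and $D(F,F)=0$, a split with children $A'$ and $A\setminus A'$ has
\begin{equation}\label{eq:onechild}
\Gamma=\{Q(A')/Q(A\setminus A')\}^{1/2}\,|D(\hat F_{A'},\hat F_A)|.
\end{equation}
Put $d=|D(\hat F_T,\hat F_A)|\le1/2$. For type II, Lemma~\ref{l:slab}(i) gives $\mu(W)\le\mu(A)/2$. So $\mu(T)\le\mu(A)/2$ for both types, and Lemma~\ref{l:act} yields
\begin{equation}\label{eq:d}
h(A)/K\le\Gamma^*\le2\{Q(T)/\mu(A)\}^{1/2}d\le3d .
\end{equation}
As $h(A)/K\ge r^\beta$, the bound on $Q(T)$ follows. We also obtain $d>0$ and
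\begin{equation}\label{eq:small}
\delta+\kappa(A)\le3Kd/C_1 .
\end{equation}
The boxes $T$ and $W$ are large, because the chosen split is admissible.

\emph{Type I.} If $j\notin S$, then $F_T=F_A$ and $h(T)=h(A)$. If $j\in S$, Lemma~\ref{l:slab} gives $\|F_T-F_A\|\le Cr^\beta$ and $h(T)\le C\{h(A)+r^\beta\}\le Ch(A)$. In either case, \eqref{eq:D} and Lemma~\ref{l:conc}(ii) give
\[
d\le\|\hat F_T-\hat F_A\|\le2e(T)+2e(A)+Cr^\beta\le6\kappa(T)+C\{\delta+\kappa(A)\}.
\]
By \eqref{eq:small}, the last term is at most $d/2$ for large $C_1$. Thus $h(A)\le3Kd\le36K\kappa(T)$, which proves \eqref{eq:I}.

\emph{Type II.} We first show that
\begin{equation}\label{eq:wall}
\kappa(T)+\kappa(W)\ge d/24 .
\end{equation}
Suppose not. By Lemma~\ref{l:slab}(ii) and \eqref{eq:small}, for large $C_1$,
\[
\|\hat F_T-\hat F_W\|\le2e(T)+2e(W)+Cr^\beta\le d/4+12\zeta+Cr^\beta\le d/2 .
\]
Hence $|D(\hat F_W,\hat F_A)|\ge d/2$, and $e(T),e(W)\le1/8$. Lemmas~\ref{l:conc}(i) and \ref{l:slab}(i) give $Q(W)/Q(T)\ge\frac79M/\Lambda^2>4$. The split of $A$ into $W$ and $A\setminus W$ is along the drawn coordinate $j$, and it is admissible by Lemma~\ref{l:act}. By \eqref{eq:onechild} its criterion exceeds $\Gamma^*$. This contradiction proves \eqref{eq:wall}.

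If $\kappa(T)\ge1$, then \eqref{eq:II} follows from $h\le1$. Otherwise $e(T)\le4$. With $w=w_j(A)$, we then have $Q(T)\le5\mu(T)\le5\Lambda^2(r/w)\mu(A)$, and \eqref{eq:d} gives $h(A)\le C\sqrt{r/w}\,d$. Apply Lemma~\ref{l:slab}(iii) with $\rho=\sqrt{rw}$. Using $\beta\le1$ and $r^\beta\le h(A)$,
\[
h(T)\le C\big\{\sqrt{w/r}\;h(A)+(w/r)^{\beta/2}r^\beta\big\}\le C\sqrt{w/r}\;h(A)\le Cd.
\]
Combine this with \eqref{eq:wall} and multiply by $\mu(T)$. Since $\mu(T)/\mu(W)\le\Lambda^2w_j(T)/(Mr)$, we obtain \eqref{eq:II}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
We construct $\Pi$ by exploring the tree from the root. An explored node is \emph{terminal} if it is inactive or meets an additional stopping condition, given in Step~2 or Step~3. Otherwise it is \emph{expanded}. If the witness coordinate of an expanded node is not drawn, or if its split is regular, we explore both children. After a split of type I or II, we \emph{discard} $T$ and explore only $A\setminus T$. Let $\Pi$ consist of the terminal and discarded nodes. Terminal nodes with $h(A)\le C_1\{\delta+\kappa(A)\}$ contribute at most $C_1(\delta+4\eps)$ to \eqref{eq:goal}.

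\emph{Step 1: discarded nodes.} These are disjoint, so $\sum\xi(T)\le4\eps$. The slabs $W$ may overlap. Fix a point $z$, a coordinate $j\in S$, and one of the two faces along $j$. Consider the type II splits at that face for which $z\in W$. They occur on the path of $z$, and at the first of them the face is within $Mr$ of $z$. Each of them either moves the face toward $z$ by $w_j(T)$, or discards $z$ and is the last. No split moves the face away from $z$. Their widths $w_j(T)$ therefore sum to at most $(M+1)r$. Summing over the $2s$ faces and integrating $z$ against $\xi$,
\[
\sum_{\text{type II}}\frac{w_j(T)}r\,\xi(W)\le8s(M+1)\eps .
\]
By Lemma~\ref{l:irr}, the discarded nodes contribute at most $C\eps$ to \eqref{eq:goal}.

\emph{Step 2: $\mtry=p$.} For an explored node $A$, let $\Theta(A)$ be the sum of $\mu(T)/\mu(A')$ over its proper ancestors $A'$ with a type I split. The additional stopping condition is $\Theta(A)\ge1$. Put $V(A)=\mu(A)h(A)\Theta(A)$. By superadditivity, the sum of $V$ over the explored children of $A$ is at most $V(A)+\mu(T)h(A)$ after a type I split, and at most $V(A)$ otherwise. Since $V$ vanishes at the root, \eqref{eq:I} gives
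\[
\sum_{A\text{ terminal},\ \Theta(A)\ge1}\mu(A)h(A)\le\sum_{A\text{ terminal}}V(A)\le C\sum_{\text{type I}}\xi(T)\le C\eps .
\]

Next consider an explored node $A$ with $\Theta(A)<1$, and a coordinate $j\in S$. The $j$th side is at least $r$ at the root and after every regular or type II split along $j$ on the path to $A$. A type I split along $j$ that discards a mass fraction $\theta\le1/2$ divides this side by at most $1+\Lambda^2\theta/(1-\theta)\le e^{2\Lambda^2\theta}$, by Lemma~\ref{l:slab}(i). Thus $w_j(A)\ge re^{-2\Lambda^2}$. All splits outside $S$ on the path have type I, and together they retain a mass fraction at least $e^{-2\Theta(A)}$. By independence,
\[
\mu(A)\ge c_1r^s,\qquad c_1=\Lambda^{-1}e^{-2s\Lambda^2-2}.
\]
Choose $r$ so that $c_1r^s=v$. Then $r\asymp(m/n)^{1/s}$ if $a_*=a$, and $r\asymp(m/n)^{1/(s+\beta)}$ if $a_*=r^\beta$. If this $r$ exceeds one, the theorem is trivial. Otherwise every terminal node has $\Theta(A)\ge1$ or $h(A)\le C_1\{\delta+\kappa(A)\}$. So \eqref{eq:goal} is at most $C(r^\beta+\zeta+\eps)$, which proves the first two cases.

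\emph{Step 3: general \mtry.} Now the additional stopping condition is that the depth equals $H=\lceil\frac12\log_2(n/m)\rceil$. Terminal nodes of mass less than $v$ have total mass at most $2^Hv$. Terminal nodes of depth $H$ have total mass at most $H^{-1}\sum_{A\text{ expanded}}\mu(A)$.

A regular split shortens a side in $S$ by at least $r$, so a path has at most $s/r$ regular splits. The masses of the nodes with regular splits thus sum to at most $s/r$. By Lemma~\ref{l:irr}, the masses of the nodes with type I or II splits sum to at most $r^{-2\beta}\sum Q(T)\le r^{-2\beta}$. Given the samples and the subsample, whether a node is expanded is determined by the draws at its ancestors. Its witness coordinate is then drawn with probability $\mtry/p$. Conditionally on the samples and the subsample, therefore,
\[
E\sum_{A\text{ expanded}}\mu(A)\le\frac p{\mtry}\Big(\frac sr+r^{-2\beta}\Big)\le\frac{Cp}{\mtry\;r^{1+\beta}} .
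\]
Choose $r^{1+2\beta}=p/\{\mtry\,\log(n/m)\}$; again we may assume $r\le1$. The expected mass at depth $H$ is then at most $Cr^\beta$. Also
\[
2^Hv\le8r^{-\beta}\sqrt{m/n}\le\frac{Cr^{-\beta}}{\log(n/m)}\le Cr^{\beta}.
\]
The expectation of \eqref{eq:goal} is at most $C(r^\beta+\zeta+\eps)$, as required.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:nec} and Propositions~\ref{p:lower}--\ref{p:loc}}

Two of these proofs steer the tree toward a single coordinate. A similar idea underlies the lower bound of \citet{blanc22}.

\begin{lemma}[One dominant coordinate]\label{l:dom}
Suppose that the data are uncontaminated, $\mu$ has a positive density, and all coordinates are drawn. Suppose that in every slab of the cube along $j$ with mass at least $k/(2n)$, all splits along $j$ have $|D(F_L,F_R)|>27\zeta$ and all other splits have $D(F_L,F_R)=0$. Then, on $\Omega$, the tree splits only along $j$.
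\end{lemma}

\begin{proof}
Argue by induction from the root. Every node has mass at least $k/(2n)$ by \eqref{eq:mass}. For an admissible split, \eqref{eq:D} and Lemma~\ref{l:conc}(ii) show that the empirical and population values of $D$ differ by at most $12\zeta$. Splits along other coordinates therefore have $\Gamma\le6\zeta$. If any split is admissible, so is the sample median split along $j$. It has $1/3\le\hat\theta\le2/3$, and hence $\Gamma>(\sqrt2/3)15\zeta>6\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
Rescaling $P^A_+$ to a closed box gives $P^{A'}_+$ for a closed box $A'\subseteq A$, and the added coordinate has no signal. So $P^A_+$ inherits Assumptions~\ref{a:cont} and \ref{a:vis} from $P$, and Theorem~\ref{t:cons}(a) applies.

Conversely, let $A$ be blind with $F_x$ nonconstant on $A$. Work under $P^A_+$, call the added covariate $X_0$, and let $F_Y$ be the marginal CDF of $Y$. Mark each observation independently with probability $\rho=\zeta^{1/3}$, and replace each marked outcome by $1+\max_lY_l+X_{i0}$. With probability tending to one, at most $2\rho n$ observations are marked; otherwise make no changes. This is a contamination with $\eps_n=2\rho\to0$.

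The resulting ranks are those of an i.i.d.\ sample whose outcome is $X_0$ when marked and $-e^{-Y}$ otherwise. Under that law, consider a split of a slab along coordinate $0$, and expand $D$ over the two mixture components. The two cross terms are $\pm\rho(1-\rho)/2$ and cancel. The unmarked term vanishes, because $A$ is blind and $X_0$ is independent of the other variables. The marked term is $-\rho^2/2$ for splits along coordinate $0$ and zero for all others. Since $\rho^2/\zeta\to\infty$, Lemma~\ref{l:dom} shows that, with probability tending to one, all leaves of a given tree are slabs along coordinate $0$. Such leaves have $F_\ell=F_Y$ under $P^A_+$. By \eqref{eq:est} and convexity, $E\int\|\hat F_x-F_Y\|\,d\mu\to0$ for the forest. Hence $\risk_1\to E\|F_X-F_Y\|>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
The first term follows from Assouad's method \citep{tsybakov}, with no contamination. Divide $[0,1]^s$ into cubes of side $\rho=1/\lceil n^{1/(s+2)}\rceil$. Start from $\sum_{j\le s}x_j$. On each cube, either add or do not add the distance to the boundary of that cube. All these functions define laws in $\mathcal P_s$. If two of them differ on one cube, their sample laws have Kullback--Leibler divergence at most $n\rho^{s+2}/8\le1/8$, and hence total variation distance at most $1/4$. Their conditional CDFs are at integrated distance at least $c\rho^{s+1}$ on that cube. By the triangle inequality, the two expected losses on the cube sum to at least $\frac34c\rho^{s+1}$. Averaging over the family and summing over the $\rho^{-s}$ cubes gives a lower bound of order $\rho$.

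For the second term, take $\eta\equiv0$ and $\eta\equiv\eps$. The laws of one observation are at total variation distance at most $\eps/2$. Couple the two samples so that the expected number of differing observations is at most $\eps n/2$. With probability at least $1/2$, at most $\eps n$ observations differ, and the adversary can turn the second sample into the first. The two risks then sum to at least $\frac12\|\Phi-\Phi(\cdot-\eps)\|\ge c\eps$, where $\Phi$ is the standard normal CDF.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sse}]
Let $O=\{i:|X_{i1}-1/2|\le\zeta\}$. With probability tending to one $|O|\le3\zeta n$; otherwise make no changes. Order $O$ by increasing $X_{i2}$, and give its $l$th member the outcome $\tau^{n+1-l}$. Consider a node containing a corrupted point, and let $y_*$ be its largest outcome. A split that puts $y_*$ in a child of size $n_*$ reduces the sum of squared errors by
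\[
y_*^2\{1/n_*-1/n_A+o(1)\}\qquad\text{as }\tau\to\infty .
\]
The sample has finitely many subsets. So we can fix $\tau$ large enough that, in every such node, the chosen split minimizes $n_*$ among admissible splits.

Work on $\Omega$ with $n$ large. The covariates are unchanged, so counts obey Lemma~\ref{l:conc} with $\xi=0$. Let the node $A$ be a slab of the square along coordinate $2$ with $\mu(A)\ge16m/n$. Its parts $\{x_1<1/4\}$ and $\{x_1>3/4\}$ each have at least $m>k$ subsample points. Hence every split along coordinate $1$ has $n_*>k$.

The slab containing the $k$ points of $A$ with the smallest $X_{i2}$ has mass at least $k/(2n)$. Its intersection with $\{|x_1-1/2|\le\zeta\}$ has mass at least $\zeta k/n=2\lambda/(\zeta n)\ge6\lambda/n$, so it contains a subsample point by \eqref{eq:vc}. Thus $y_*$ belongs to one of these $k$ points. Splitting them off is the only way to attain $n_*=k$, and they form a leaf.

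Repeating the argument, all of the square except for mass at most $16m/n$ is covered by leaves with the full range of $x_1$. For these leaves $F_\ell=F_Y$. The bound \eqref{eq:est} does not depend on the splitting rule, so $\risk_1\to E\|F_X-F_Y\|>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:loc}]
Consider a slab along coordinate $1$ of width $w\ge k/(2n)$. After a split along coordinate $2$, both outcome laws are symmetric about the midpoint of the first side, so $D=0$. After a split along coordinate $1$, let $X$ and $X'$ be independent draws from the right and left children. Then
\[
|D(F_L,F_R)|=E\,\Phi\Big(\frac{X_1-X_1'}{\{\sigma(X_2)^2+\sigma(X_2')^2\}^{1/2}}\Big)-\frac12\ge cE(X_1-X_1')=\frac{cw}2 .
\]
Since $k/(n\zeta)\to\infty$, Lemma~\ref{l:dom} applies. For any $x$, the leaf $\ell(x)$ then contains a box of at least a quarter of its mass on which the second coordinate differs from $x_2$ by more than $1/4$. By Lemma~\ref{l:conc}(i), that box receives weight at least $1/4-o(1)$, so localization fails.

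If $\sigma$ is constant, consistency follows from Theorem~\ref{t:cons} and Proposition~\ref{p:models}(b). In general, by \eqref{eq:est}, the forest is within $o(1)$ in expected integrated distance of a function of $x_1$ alone. Hence $\liminf\risk_1\ge\frac12E\|F_{(X_1,X_2)}-F_{(X_1,X_2')}\|$, where $X_2'$ is an independent copy of $X_2$. This is positive unless $\sigma$ is constant.
\end{proof}

\subsection{Proof of Proposition~\ref{p:models}}

The argument for ordered laws adapts the identity between influence and correlation for monotone functions, used for trees by \citet{blanc20}. The argument for additive models uses the expansion in step functions of \citet{klusowski}.

\begin{proof}
Fix a box $A$. Let $X,X'$ be independent draws from $\mu(\cdot\mid A)$. If $A$ is degenerate, draw them from the image of $\mu^A$ under $\phi_A$, and put $F_A=EF_X$. Define
\[
\psi(x)=D(F_x,F_A),\qquad\psi_j(t)=E[\psi(X)\mid X_j=t].
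\]
Then $E\psi(X)=0$, and the signal of a split is
\begin{equation}\label{eq:cov}
g(A;j,t)=|E[\psi(X)I(X_j\le t)]|.
\end{equation}
In particular, $\psi_j(X_j)=0$ almost surely for all $j$ if $A$ is blind. Write $g^*$ for the largest signal of a split of $A$.

\emph{Parts (a) and (c).} Define the seminorm $|G|_A=\frac12\int\{|G(y)|+|G(y^-)|\}\,dF_A(y)$. Every CDF $G$ satisfies
\begin{equation}\label{eq:kol}
\|G-F_A\|^2\le4|G-F_A|_A .
\end{equation}
To see this, let $Y=F_A^{-1}(U)$ with $U$ uniform, so that $F_A(Y^-)\le U\le F_A(Y)$. Suppose $G(y)-F_A(y)=d>0$. On the event $F_A(y)<U<G(y)$ we have $Y>y$, and so $G(Y^-)-F_A(Y^-)\ge G(y)-U$. Suppose instead that $F_A(y)-G(y)=d>0$. On the event $G(y)<U\le F_A(y)$ we have $F_A(Y)-G(Y)\ge U-G(y)$. In both cases, integration over $U$ gives $|G-F_A|_A\ge d^2/4$.

If $F_x$ and $F_{x'}$ are stochastically ordered, then $|F_x-F_{x'}|_A=|\psi(x)-\psi(x')|$. Change $X$ into $X'$ one coordinate at a time. At step $j$, the sign of the change in $\psi$ depends only on $(X_j,X_j')$, and the other coordinates are independent of this pair. Therefore
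\begin{equation}\label{eq:tel}
E|F_X-F_{X'}|_A\le\sum_jE|\psi_j(X_j)-\psi_j(X'_j)|.
\end{equation}
By \eqref{eq:kol} and Jensen's inequality, $E\|F_X-F_A\|^2$ is at most four times the right side. If $A$ is blind, the right side is zero, and continuity gives (a).

In case (c), each $\psi_j$ is monotone, and it vanishes for $j\notin S$. Let $t_j$ be the median of $X_j$. By \eqref{eq:cov},
\begin{equation}\label{eq:med}
E|\psi_j(X_j)-\psi_j(X_j')|\le2E|\psi_j(X_j)-\psi_j(t_j)|=4g(A;j,t_j).
\end{equation}
This proves (c) with $K=16s$ and $a=1/2$.

\emph{A bound for CPMs.} Let $G$ be any mixture of the conditional CDFs of a CPM. We claim that, whenever $\eta(x)\ge\eta(x')$,
\begin{equation}\label{eq:slope}
c\{\eta(x)-\eta(x')\}\le D(F_x,G)-D(F_{x'},G)\le\|F_x-F_{x'}\|\le C\{\eta(x)-\eta(x')\},
\end{equation}
where $c,C>0$ depend only on $\Psi$, $z_0=\alpha(y_0)$ and a bound on $|\eta|$. The last two inequalities follow from \eqref{eq:D} and the bounded density of $\Psi$. For the first, put $\alpha^-(z)=\inf\{y:\alpha(y)\ge z\}$, so that $F_x$ is the CDF of $\alpha^-\{\eta(x)+Z\}$ with $Z\sim\Psi$. The function $\chi=G^{\rm mid}\circ\alpha^-$ is nondecreasing, and
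\[
D(F_x,G)-D(F_{x'},G)=\int\big[\Psi\{z-\eta(x')\}-\Psi\{z-\eta(x)\}\big]\,d\chi(z).
\]
The integrand is nonnegative, and on $[z_0,z_0+1]$ it is at least $c\{\eta(x)-\eta(x')\}$. Moreover $\alpha^-(z_0)\le y_0<\alpha^-(z_0+1)$. So $\chi(z_0+1)-\chi(z_0)$ is at least half the $G$-probability of $[\alpha^-(z_0),\alpha^-(z_0+1)]$. That probability is at least $\inf_x\Pr\{z_0\le\eta(x)+Z\le z_0+1\}>0$. This proves \eqref{eq:slope}.

\emph{Part (b).} If $A$ is blind, additivity and antisymmetry give
\[
0=E[\psi(X)\eta(X)]=\tfrac12E\big[D(F_X,F_{X'})\{\eta(X)-\eta(X')\}\big].
\]
The integrand is positive whenever $\eta(X)\ne\eta(X')$. For a CPM this follows from \eqref{eq:slope} with $G=F_{x'}$. For the location-scale model it holds because $\sigma(x)Z-\sigma(x')Z'$ has a positive symmetric density. Thus $\eta$ is constant on $A$. In a CPM this makes $F_x$ constant on $A$, and in the location-scale model it forces $A$ to be a point.

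\emph{Parts (d) and (e).} Let $\eta$ be additive and Lipschitz. Use \eqref{eq:slope} with $G=F_A$, and write each $\eta_j$ as a constant plus an integral of step functions. By \eqref{eq:cov},
\begin{equation}\label{eq:add}
c\Var\eta(X)\le E[\psi(X)\eta(X)]\le g^*\sum_{j\in S}\int_{A_j}|\eta_j'(t)|\,dt ,
\end{equation}
where $A_j$ is the $j$th side of $A$. Since $E\|F_X-F_A\|^2\le C\Var\eta(X)$ by \eqref{eq:slope}, part (d) follows.

If $\eta$ is linear, the sum in \eqref{eq:add} is the range $\omega$ of $\eta$ on $A$. When $\omega=0$, any median split will do. Otherwise $\Var\eta(X)\ge\omega^2/(12s\Lambda^2)$ gives $g^*\ge c\omega$. On $A$ we have $|\psi(x)|\le\|F_x-F_A\|\le C\omega$. Thus $E\|F_X-F_A\|\le Cg^*$. By \eqref{eq:cov}, the best split also has $c\omega\le g^*\le C\omega\min(\theta,1-\theta)$, so it is balanced.

Finally, let $\eta$ be monotone in each coordinate, with independent covariates. By \eqref{eq:slope},
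\[
E\|F_X-F_A\|\le CE|\psi(X)-\psi(X')|\le CE|F_X-F_{X'}|_A .
\]
Now \eqref{eq:tel} and \eqref{eq:med} give (e) with $a=1/2$.
\end{proof}

\end{document}
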